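# The Minimax Error of Temporal Triangle Counting from Sampled Local Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to estimate the number $C$ of instances of a temporal motif is to sample each edge of a graph stream with probability $p$ and record its local count, the number of instances containing it. Zhu and Kolaczyk proved that the Horvitz–Thompson estimator based on these data is consistent when no edge dominates. We ask how much better any estimator based on the same data can be. For every temporal triangle and every $p\le 1/2$, the minimax mean absolute error over streams with at most $N$ instances and local counts at most $D\le N$ is of order
$$\min\Big\{N,\sqrt{ND/p}\Big\}\cdot\min\Big\{1,\frac{\log (N/(pD))}{\log N}\Big\}.$$
In particular, a new unbiased estimator has relative error $O(\log(1/p)/\log C)$ on every stream with $C\ge2$, and this logarithmic rate cannot be improved in the worst case. The gain depends on the motif. For time-ordered directed paths with at least three edges, the Horvitz–Thompson estimator is rate-optimal throughout the same parameter range.

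## 1. Introduction

Messages, payments and other interactions are commonly recorded as a stream of timestamped edges. Counts of small time-ordered patterns, called temporal motifs [11], summarize such streams, and on large data they are estimated by sampling. In the edge sampling scheme of Wang et al. [15], each edge is selected independently, and one computes the number of motif instances through each selected edge.

The main difficulty is that a few edges may lie in a large share of the instances. These edges are often missed, and they distort the estimate when they are found. They do, however, leave a trace in the local counts of the other edges. This paper determines, for triangles and time-ordered paths, how much that trace is worth.

### 1.1 Related Work

Wang et al. [15] introduced the Horvitz–Thompson estimator for this scheme and bounded its variance. Zhu and Kolaczyk [16] gave conditions for its consistency and asymptotic normality, and constructed confidence intervals. For fixed $p$, their consistency condition is equivalent to the largest local count being $o(C)$. They do not consider other estimators or lower bounds. Time-window sampling is studied in [10, 12], and limit theory for static motifs under vertex sampling in [1].

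The closest minimax results are those of Klusowski and Wu [9], for static graphs under subgraph and neighborhood sampling. They improve on the Horvitz–Thompson estimator by giving negative weight to fully sampled copies. Their edge-count estimator applies directly to two-edge temporal motifs, where it has variance $C(1-p)^2/p^2$ on every stream. We use their correction, and also their strategy of building graphs with matching local statistics and different counts. Our rank-based weights and our constructions are, to our knowledge, new.

Similar questions arise in sublinear algorithms. Feige [4] found a factor-two barrier for estimating the average degree from degrees alone, and Goldreich and Ron [5] overcame it with neighbor queries. Triangle counting algorithms handle heavy vertices or edges by charging their triangles to lighter ones [3, 13]. This requires inspecting individual triangles, which a local count does not permit. Kallaugher and Price [8] give bounds for other sampling schemes in terms of the number of triangles sharing an edge or a vertex.

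### 1.2 Our Contributions and Paper Outline

Throughout, $p\le1/2$, and the data are the sampled edges with their endpoints, timestamps and local counts.

- For temporal triangles, we construct an estimator that is consistent at fixed $p$ whenever $C\to\infty$, with no condition on the local counts (Theorem 3.2).
- We find the minimax error for triangles up to absolute constants (Theorem 3.3). At fixed $p$ and with unrestricted local counts, the optimal relative error is of order $1/\log C$. Uniform consistency is possible exactly when $p=C^{-o(1)}$ (Corollary 3.4).
- For time-ordered paths with at least three edges, no estimator improves on the Horvitz–Thompson rate. For any motif with at least three edges and no immediately repeated edge, the improvement is at most of order $\log(2D)$ when $p\le1/\log(2D)$, where $D$ bounds the local counts (Theorem 3.5).

Section 2 describes the model and Section 3 states the results. Section 4 works through a small example, and Section 5 discusses limitations. Proofs are in the appendices.

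## 2. Background

### 2.1 Notation and Definitions

A *temporal graph*, or stream, $T$ is a finite set of directed edges $(u,v,t)$ with $u\ne v$ and distinct timestamps $t$. The *pair* of such an edge is $\{u,v\}$. A *temporal motif* $H$ is a sequence of $l$ directed edges forming a connected multigraph, together with a duration $\delta>0$.

**Definition 2.1.** An *instance* of $H$ is a set of $l$ edges of $T$, with times $t_1<\dots<t_l<t_1+\delta$, such that some bijection of vertices maps the $i$th edge to the $i$th edge of $H$ for every $i$. We say that the $i$th edge has *role* $i$.

Write $C=C(H,T)$ for the number of instances and $\eta(e)$ for the number containing $e$. Then $\sum_e\eta(e)=lC$.

A *temporal triangle* is a motif with three vertices and one edge on each of the three pairs. There are eight of them. We use two simple facts about triangles.

- **(F1)** On a given vertex triple, assigning a role to one edge determines the bijection. It therefore determines the roles and directions on the other two pairs.
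- **(F2)** The local counts on any one pair sum to at most $C$.

### 2.2 Estimation under the Edge Sampling Regime

Each edge $e=(u,v,t)$ is sampled independently with probability $p$, and we observe the *record* $(u,v,t,\eta(e))$ of each sampled edge. An estimator is any function of these records, possibly randomized. Our lower bounds also allow it to know the vertex set and the number of edges.

For $N\ge2$, $1\le D\le N$ and $0<p\le1/2$, define
$$R_H(N,D,p)=\inf_{\bar C}\ \sup_{T:\ C\le N,\ \max_e\eta(e)\le D} E|\bar C-C|,\qquad \psi=\min\big\{N,\sqrt{ND/p}\big\}.$$

The Horvitz–Thompson estimator [7] studied in [15, 16] is $\hat C=(pl)^{-1}\sum_{e\text{ sampled}}\eta(e)$. It is nonnegative and unbiased, with variance $\frac{1-p}{pl^2}\sum_e\eta(e)^2\le CD/p$. Hence, for every motif,
$$R_H(N,D,p)\le \sup_T E|\hat C-C|\le 2\psi. \tag{2.1}$$

### 2.3 Asymptotic Notation

We write $x\lesssim y$ or $y\gtrsim x$ if $x\le cy$ for a constant $c$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants are absolute, except that in Theorem 3.5 they may depend on $l$. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $\|X\|_2=(EX^2)^{1/2}$.

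## 3. Main Results

### 3.1 Consistency for Triangles on Arbitrary Streams

Let $H$ be a temporal triangle, and ignore edges with $\eta=0$. The *rank* $r(f)$ of an edge $f$ is the number of edges $f'$ on its pair with $\eta(f')\ge\eta(f)$. Its *score* is $s(f)=\log(r(f)/\eta(f))$.

Suppose, for example, that a single edge $e$ closes all the triangles between $y$ parallel edges and $C/y$ parallel edges. The two groups then have scores $\log(y^2/C)$ and $\log(C/y^2)$, which cancel. The next lemma shows that this cancellation holds approximately around every heavy edge of every stream.

**Lemma 3.1 (Balance).** *For every temporal triangle, every stream and every edge $e$ with $\eta(e)\ge1$,*
$$\sum_{\text{instances }\{e,f,g\}}|s(f)+s(g)|\le \eta(e)\Big(10+4\log\frac{C}{\eta(e)}\Big).$$

To use the lemma, we first split the sample. Put $q=1-\sqrt{1-p}\in[p/2,p]$. Independently assign each sampled edge to $S$ only, to $S'$ only, or to both, with probabilities $q(1-q)/p$, $q(1-q)/p$ and $q^2/p$. Then $S$ and $S'$ are independent samples of rate $q$.

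From the pilot sample $S'$, compute
$$\hat r(f)=1+\#\{f'\in S'\text{ on the pair of }f:\ \eta(f')\ge\eta(f)\},\qquad \hat L=\log\Big(2+\frac1q\sum_{f\in S'}\eta(f)\Big).$$
Let $\phi(u)$ be $\frac12+u$ truncated to $[0,1]$, and set
$$\hat s(f)=\log\frac{\hat r(f)}{\eta(f)},\qquad x_f=\phi\big(\hat s(f)/\hat L\big),\qquad x_I=\sum_{f\in I}x_f .$$
The estimator is
$$\tilde C=\frac1q\sum_{f\in S}x_f\,\eta(f)+\frac1{q^3}\sum_{\text{instances }I\subseteq S}(1-x_I). \tag{3.1}$$
It is computable from the records and needs no knowledge of $N$ or $D$.

**Theorem 3.2 (Consistency).** *Let $H$ be a temporal triangle and $p\le1/2$. Then $\tilde C$ is unbiased, and on every stream with $C\ge2$,*
$$E\Big|\frac{\tilde C}{C}-1\Big|\lesssim\frac{\log(1/p)}{\log C}.$$

Lemma 3.1 and Theorem 3.2 are proved in Appendices A and B.

### 3.2 The Minimax Error for Triangles

**Theorem 3.3 (Minimax rate).** *Let $H$ be a temporal triangle. For all $N\ge2$, $1\le D\le N$ and $0<p\le1/2$,*
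$$R_H(N,D,p)\asymp\min\Big\{N,\sqrt{ND/p}\Big\}\cdot\min\Big\{1,\frac{\log (N/(pD))}{\log N}\Big\}. \tag{3.2}$$

By (2.1), the estimator $\hat C$ is therefore rate-optimal whenever $pD\le N^{1-\gamma}$ for a fixed $\gamma>0$. This covers both bounded and polynomially growing local counts. At the other extreme, $D=N$, the risk is of order $N\min\{1,\log(1/p)/\log N\}$, so Theorem 3.2 is sharp.

**Corollary 3.4.** *Let $H$ be a temporal triangle, $N\to\infty$ and $p=p_N\le1/2$. There are estimators with $\bar C/C\to1$ in probability, uniformly over all streams with $C\ge N$, if and only if $\log(1/p_N)=o(\log N)$.*

The proofs are in Appendices C and D.

### 3.3 Other Motifs

**Theorem 3.5.** *Let $l\ge3$, $N\ge2$, $1\le D\le N$ and $0<p\le1/2$.*

1. *If $H$ is the directed path with $l$ edges, ordered in time along the path, then $R_H(N,D,p)\asymp\psi$.*
2. *Suppose $H$ has $l$ edges and no two consecutive edges have the same source and the same target. If $p\le1/\log(2D)$, then $\psi/\log(2D)\lesssim R_H(N,D,p)\le 2\psi$.*

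The proof is in Appendix E.

*Remark.* At fixed $p$ and $D=N$, three different behaviors occur. The normalized risk $R_H/N$ is $O(N^{-1/2})$ for two-edge motifs, by [9]. It is of order $1/\log N$ for triangles, and it is bounded away from zero for the time-ordered three-edge path.

## 4. Numerical Illustration

The mechanism behind the lower bound can be checked by hand. Let $H$ be the cyclic triangle. On five vertices, consider the edge types
$$A=(a\to o),\quad A'=(a'\to o),\quad B=(o\to b),\quad B'=(o\to b').$$
Two streams, each shorter than $\delta$, begin with the same sixteen edges, listed below in time order. Stream $T_0$ ends with $b'\to a$ and $b\to a'$. Stream $T_1$ ends with $b'\to a'$ and two copies of $b\to a$. The table gives the local count of each edge in each run.

| Run | $A$ | $A'A'$ | $BB$ | $A$ | $B'B'$ | $A'A'$ | $B$ | $AA$ | $B'B'$ | $B$ |
|---|---|---|---|---|---|---|---|---|---|---|
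| $T_0$ | **4** | 4 | 2 | 4 | 2 | 2 | 4 | 2 | 4 | **4** |
| $T_1$ | **8** | 4 | 2 | 4 | 2 | 2 | 4 | 2 | 4 | **8** |

The motif counts are $24$ and $28$, but only the first and last common edges have different records.

This is the case $K=n=2$ of the word (C.2) below. For $K=2$ and general $n$, the counts are $(2n+2)2^n$ and $(2n+3)2^n$. Each stream still has at most five records that the other lacks. A relative difference of order $1/\log C$ thus goes unseen with probability at least $(1-p)^5$.

## 5. Discussion

For triangles, the requirement in [16] that no edge dominates can be removed by changing the estimator, but only at a logarithmic rate of convergence. For time-ordered paths with at least three edges, it cannot be removed by any estimator.

Our lower bounds concern the data described in Section 2.2. They do not apply to algorithms that retain the list of instances through each sampled edge, or that make further queries. We have not optimized constants and make no claim about the performance of $\tilde C$ at practical sizes.

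Two questions remain open. The first is to characterize the motifs that admit consistent estimation on arbitrary streams. The second is whether the restriction on $p$ in Theorem 3.5(2) is needed.

## Appendix A. Proof of Lemma 3.1

Put $\beta=C/\eta(e)\ge1$. Let $(f,g)$ be uniform among the $2\eta(e)$ ordered couples for which $\{e,f,g\}$ is an instance. Let $d(f)\le\eta(f)$ be the number of instances containing both $e$ and $f$. Since
$$s(f)+s(g)=\log\frac{r(g)}{\eta(f)}+\log\frac{r(f)}{\eta(g)},$$
symmetry gives
$$\tfrac12E|s(f)+s(g)|\le E\log\frac{\eta(f)}{d(f)}+E\log^+\frac{d(f)}{r(g)}+E\log^+\frac{r(g)}{d(f)}. \tag{A.1}$$

*First term.* Each $f$ has probability $d(f)/(2\eta(e))$, so $E[\eta(f)/d(f)]\le3\beta/2$. By Jensen's inequality, the term is at most $\log(3\beta/2)$.

*Second term.* Given $f$, the edge $g$ is uniform among $d(f)$ edges on one pair. At most $y$ edges on a pair have rank at most $y$. Hence $P(d(f)/r(g)\ge k)\le1/k$ for all real $k\ge1$, and the term is at most $1$.

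*Third term.* Fix an integer $k\ge1$, the role of $e$, and the pair $\Pi$ of $g$. By (F1), this fixes all roles and directions. For each possible $g$, let $\Gamma(g)$ be the set of edges $f$ completing such an instance.

Write $t_i$ for the time of the edge in role $i$. According to whether $f$ has role 1, 2 or 3, its time must lie in
$$(t_3-\delta,t_2),\qquad (t_1,t_3)\qquad\text{or}\qquad(t_2,t_1+\delta).$$
In each case one endpoint is fixed by $e$. The nonempty sets $\Gamma(g)$ are therefore nested, and we may list them as $\Gamma(g_1)\supseteq\Gamma(g_2)\supseteq\cdots$. Every $f\in\Gamma(g_j)$ then has $d(f)\ge j$.

Let $y_1\ge y_2\ge\cdots$ be the local counts on $\Pi$, followed by zeros. If $r(g_j)\ge k\,d(f)$ for some $f\in\Gamma(g_j)$, then $r(g_j)\ge kj$, and so
$$|\Gamma(g_j)|\le\eta(g_j)=y_{r(g_j)}\le y_{kj}.$$
The number of such couples $(f,g_j)$ is thus at most $\sum_jy_{kj}\le k^{-1}\sum_iy_i$. Summing over $\Pi$ and the three roles gives at most $9C/k$ couples.

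For real $k\ge1$ we have $\lfloor k\rfloor\ge k/2$, so $P(r(g)/d(f)\ge k)\le9\beta/k$. The third term is therefore at most $1+\log(9\beta)$.

Substituting in (A.1),
$$E|s(f)+s(g)|\le4+2\log(27/2)+4\log\beta\le10+4\log\beta.\qquad\square$$

## Appendix B. Proof of Theorem 3.2

We prove a sharper bound, which is also needed for Theorem 3.3.

**Proposition B.1.** *The estimator $\tilde C$ is unbiased, and $E|\tilde C-C|\le6C$. If $2\le C\le N$ and $\max_e\eta(e)\le D\le N$, then*
$$E|\tilde C-C|\lesssim\psi\,\frac{\log(N/(pD))}{\log C}+p^{-3/2}C^{19/20}. \tag{B.1}$$

*Proof.* The weights $x_f$ are defined for all edges with $\eta(f)\ge1$ and depend only on $S'$. Put $\xi_e=\mathbf 1\{e\in S\}/q-1$. These variables are independent of each other and of $S'$, with
$$E\xi_e=0,\qquad E|\xi_e|\le2,\qquad E\xi_e^2\le1/q.$$
An instance $I$ contributes $\sum_{e\in I}x_e(1+\xi_e)+(1-x_I)\prod_{e\in I}(1+\xi_e)$ to (3.1). Expanding gives the Hoeffding decomposition [6]
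$$\tilde C-C=\sum_ea_e\xi_e+\sum_{\{e,f\}}b_{ef}\,\xi_e\xi_f+\sum_I(1-x_I)\prod_{e\in I}\xi_e, \tag{B.2}$$
where
$$a_e=\sum_{I=\{e,f,g\}}(1-x_f-x_g),\qquad b_{ef}=\sum_{I\ni e,f}(1-x_I).$$
Given $S'$, the terms of (B.2) are centered and orthogonal. This proves unbiasedness. Since $0\le x_f\le1$ and $|1-x_I|\le2$, formula (3.1) also gives
$$E\big[|\tilde C-C|\,\big|\,S'\big]\le6C. \tag{B.3}$$
In proving (B.1), we may therefore assume that $C$ exceeds a large absolute constant.

*Step 1: the scale $\hat L$.* Let $L=\log C$ and $\mathcal E=\{\frac23L\le\hat L\le\frac43L\}$. By Markov's inequality, $P(\hat L>\frac43L)\le(3C+2)/C^{4/3}$.

At most $C^{1/3}$ edges have $\eta>3C^{2/3}$, so at most $C/6$ instances consist entirely of such edges. The local counts of the remaining edges therefore have a sum $Y\ge5C/6$. Their contribution to $q^{-1}\sum_{f\in S'}\eta(f)$ has mean $Y$ and variance at most $3C^{2/3}Y/q$. By Chebyshev's inequality, it is at least $Y/2\ge C^{2/3}$ except with probability $O(p^{-1}C^{-1/3})$.

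By (B.3), the complement of $\mathcal E$ thus contributes $O(p^{-1}C^{2/3})$ to the error. It remains to bound the three sums in (B.2) on $\mathcal E$.

*Step 2: the linear sum.* The variable $\hat r(f)-1$ is binomial with parameters $r(f)$ and $q$. Hence
$$\hat r(f)\le2r(f),\qquad E[1/\hat r(f)]\le1/(q\,r(f)). \tag{B.4}$$
Markov's inequality gives $P(r(f)/\hat r(f)\ge k/q)\le1/k$ for $k\ge1$. It follows that
$$\|\hat s(f)-s(f)\|_2\le\log(1/q)+\sqrt2.$$

The function $\phi$ is 1-Lipschitz, and $\phi(u)+\phi(-u)=1$. Therefore $|1-x_f-x_g|\le|\hat s(f)+\hat s(g)|/\hat L$. Lemma 3.1 and Minkowski's inequality now give
$$\|a_e\mathbf 1_{\mathcal E}\|_2\lesssim\frac{\eta(e)}{L}\log\frac{N}{p\,\eta(e)}. \tag{B.5}$$

Put $D_*=\min\{D,pN\}$ and $\Lambda=\log(N/(pD_*))$. Then $\sqrt{ND_*/p}=\psi$ and $\log2\le\Lambda\le2\log(N/(pD))$. For $0<y\le D_*$,
$$y\log^2\frac N{py}=y\Big(\Lambda+\log\frac{D_*}y\Big)^2\lesssim D_*\Lambda^2.$$
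By orthogonality and $\sum_e\eta(e)\le3N$, the edges with $\eta(e)\le D_*$ contribute at most
$$\Big(q^{-1}\sum_{\eta(e)\le D_*}\|a_e\mathbf 1_{\mathcal E}\|_2^2\Big)^{1/2}\lesssim\psi\Lambda/L.$$
Edges with $\eta(e)>D_*$ exist only if $D>pN$, in which case $\psi=N$. By (B.5) and $E|\xi_e|\le2$, they contribute $O(N\Lambda/L)$.

*Step 3: the quadratic sum.* Let $d(e,f)$ be the number of instances containing $e$ and $f$. Then $\sum_{\{e,f\}}d(e,f)=3C$ and $|b_{ef}|\le2d(e,f)$. By orthogonality, the terms with $d(e,f)<C^{9/10}$ contribute $O(p^{-1}C^{19/20})$.

There are at most $3C^{1/10}$ other terms; fix one of them. By (F2), $r(e)\eta(e)\le C$, so
$$\hat r(e)/\eta(e)\le2C/\eta(e)^2\le2C^{-4/5}\le C^{-2/3}.$$
Thus $x_e=0$ on $\mathcal E$, and likewise $x_f=0$. Hence $b_{ef}=\sum_g(1-x_g)$ on $\mathcal E$, where $g$ runs over the edges completing an instance with $e$ and $f$.

These edges lie on one pair, so $\sum_g\eta(g)\le C$ and $\sum_g1/r(g)\le1+L$. On $\mathcal E$, the inequality $x_g<1$ requires $\hat r(g)<C^{2/3}\eta(g)$. Using (B.4), Markov's inequality, $\min\{1,y\}\le\sqrt y$ and Cauchy–Schwarz,
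$$E|b_{ef}\mathbf 1_{\mathcal E}|\le\sum_g\Big(\frac{C^{2/3}\eta(g)}{q\,r(g)}\Big)^{1/2}\le q^{-1/2}C^{5/6}\sqrt{1+L}.$$
Since $E|\xi_e\xi_f|\le4$ and $\frac56+\frac1{10}<\frac{19}{20}$, these terms together contribute $O(p^{-1/2}C^{19/20})$.

*Step 4: the cubic sum.* Its $L^2$ norm is at most $2q^{-3/2}\sqrt C$. Adding the contributions proves (B.1). $\square$

To deduce Theorem 3.2, take $N=D=C$. If $p\ge C^{-1/60}$, the last term of (B.1) is at most $C^{39/40}\lesssim C/\log C$. Otherwise $\log(1/p)/\log C>1/60$, and the bound $6C$ suffices. $\square$

## Appendix C. Proof of Theorem 3.3

### C.1 The upper bound

If $N/(pD)\ge N^{1/100}$, use (2.1). Otherwise $p\ge N^{-1/100}$ and $\psi\ge D\ge N^{99/100}$, so the right side of (3.2) is $\gtrsim N^{99/100}/\log N$. In this case use $\tilde C$.

If $C<\max\{2,\sqrt N\}$, its error is at most $12\sqrt N$. For larger $C$, apply (B.1), noting that $\log C\ge\frac12\log N$ and $p^{-3/2}C^{19/20}\le N^{97/100}$.

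### C.2 A reduction to two streams

The affinity of two laws is $\rho(P_0,P_1)=\int\sqrt{dP_0\,dP_1}$. It multiplies over independent components, and it does not decrease when the same map is applied to both laws. It also satisfies $\int\min\{dP_0,dP_1\}\ge\rho^2/2$ [14, Section 2.4]. The following lemma is a version of the standard Le Cam–Assouad argument.

**Lemma C.1.** *Let $T_0,T_1$ be random streams, each taking finitely many values, with the same fixed vertex set and number of edges. Suppose that:*

- *their local counts are at most $D$;*
- *their motif counts are nonrandom, are at most $N_0\le N$, and differ by $\Delta$;*
- *the laws of their sampled records have affinity at least $e^{-\kappa}$, where $0<\kappa\le\kappa_0$.*

*Then, with $c(\kappa_0)>0$ depending only on $\kappa_0$,*
$$R_H(N,D,p)\ge c(\kappa_0)\,\Delta\min\Big\{\frac N{N_0},\sqrt{\frac N{\kappa N_0}}\Big\}.$$

*Proof.* Let $M=\lfloor N/N_0\rfloor$, $U=\min\{M,\lceil1/\kappa\rceil\}$ and $J=\lfloor M/U\rfloor$. Draw independent fair bits $\theta_1,\dots,\theta_J$, and let bundle $j$ consist of $U$ independent copies of $T_{\theta_j}$. Place all copies on disjoint vertex sets and in disjoint time intervals. Their union belongs to the class defining $R_H$.

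The two possible data laws of a bundle have affinity at least $e^{-1-\kappa_0}$. They therefore share a mixture component of weight $w=\frac12e^{-2-2\kappa_0}$. Tell the estimator which bundles were drawn from this component, and reveal the bits of all the others.

The number $Z$ of unrevealed bits has mean $wJ$. Given all this information and the data, those bits remain independent and fair. The count is then a known number plus $U\Delta/2$ times a sum of $Z$ random signs.

That sum has median zero. By Hölder's inequality and its second and fourth moments, its mean absolute value is at least $\sqrt{Z/3}\ge Z/\sqrt{3J}$. Every estimator therefore has average error at least $wU\Delta\sqrt{J/12}$. Finally,
$$U\sqrt J\ge\sqrt{UM/2}\ge\min\{M,\sqrt{M/\kappa}\}/\sqrt2,\qquad M\ge N/(2N_0).\qquad\square$$

One special case will be used several times. Suppose $T_0,T_1$ are deterministic and each has at most $k$ records that the other lacks. Pad the shorter one with isolated edges, which preserves this property. The affinity is then at least $(1-p)^k\ge e^{-2pk}$, so we may take
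$$\kappa=2pk. \tag{C.1}$$
Comparing a single instance with the empty stream gives $R_H\gtrsim\min\{N,\sqrt{N/p}\}$. This settles the lower bound whenever $D$ is bounded by a constant.

### C.3 Staircases and switches

Fix integers $K\ge2$, $n\ge1$ and $W$, and set
$$G=\lceil pK\rceil,\qquad F=nK^{n+1},\qquad h=(K-1)K^n.$$
Assume that $G\le W\le2e^4nG$. The parameters are chosen in Section C.6.

Name the vertices of $H$ so that its edges lie, in order, on $\{o,a\}$, $\{o,b\}$ and $\{a,b\}$. The streams have vertices $a,a_1,\dots,a_K$ of type $a$ and $b,b_1,\dots,b_K$ of type $b$. They also have $K$ groups of $W$ *centers* of type $o$. Each edge in this subsection is oriented like the edge of $H$ between the corresponding types.

For a center $o$ in group $i$, let $A,A',B,B'$ denote edges joining $o$ to $a,a_i,b,b_i$, respectively. In both streams, the center carries the following *staircase*, written in time order, with exponents denoting repetition:
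$$A\,A'\ \prod_{j=0}^{n-1}\Big[(A')^{(K-1)K^j}\,B^{(K-1)K^{n-1-j}}\,A^{(K-1)K^j}\,(B')^{(K-1)K^{n-1-j}}\Big]\ B'\,B. \tag{C.2}$$
Each letter occurs $K^n$ times. We call the first and last edges the *end edges*.

After all the staircases come $4K$ *switches*. A switch consists of $G$ parallel edges at fixed times. When it is on, all of them are present. When it is off, one is deleted, chosen uniformly and independently of everything else. For each $i\le K$, there are four switches:

- one on $\{a,b\}$ and one on $\{a_i,b_i\}$, both on in $T_1$ and off in $T_0$;
- one on $\{a,b_i\}$ and one on $\{a_i,b\}$, both on in $T_0$ and off in $T_1$.

All these edges lie in a time interval shorter than $\delta$. The two streams have the same number of edges.

The underlying graph is tripartite, and switch edges come last. By (F1), an instance consists exactly of an $A$ or $A'$ edge, a later $B$ or $B'$ edge at the same center, and a switch edge closing the triangle.

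Passing from $T_0$ to $T_1$ changes the multiplicity of $\{a,b\}$ by $K$ and that of $\{a_i,b_i\}$ by $1$. It changes those of $\{a,b_i\}$ and $\{a_i,b\}$ by $-1$. For an edge in round $j$ of (C.2), the effect is as follows.

| Edge | Partners at its center | Change in local count |
|---|---|---|
| $A'$ | $K^{n-j}$ later $B$ and $K^{n-j}$ later $B'$ | $-K^{n-j}+K^{n-j}=0$ |
| $B$ | $K^j$ earlier $A$ and $K^{j+1}$ earlier $A'$ | $K\cdot K^j-K^{j+1}=0$ |
| $A$ | $K^{n-j-1}$ later $B$ and $K^{n-j}$ later $B'$ | $K\cdot K^{n-j-1}-K^{n-j}=0$ |
| $B'$ | $K^{j+1}$ earlier $A$ and $K^{j+1}$ earlier $A'$ | $-K^{j+1}+K^{j+1}=0$ |

The four edges outside the product have $K^n$ partners of each kind. So the initial $A'$ and the final $B'$ are unaffected, and each end edge gains $h$. Every instance has exactly one $A$ or $A'$ edge, so the motif counts differ by
$$\Delta=KWh\ge KWF/(2n). \tag{C.3}$$

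In one staircase, the number of couples consisting of an $A$ and a later $B$ is
$$K^n+n(K-1)K^{n-1}\le2F/K.$$
For each of the other three combinations, the number is $K^n+n(K-1)K^n\le F$. Hence switch edges on $\{a,b\}$ have local count at most $2WF$, and the other switch edges have local count at most $WF$. These values do not depend on the states of the switches.

Staircase edges have local count at most $(KG+G)K^n\le2WF$. Summing over switch edges shows that the motif count is at most $5KGWF$.

### C.4 Masking the end edges

There are $2KW$ end edges, and sampling any one of them would identify the stream. We now add noise to their local counts while keeping the motif count nonrandom.

Let $\mu=nG$, and let $w_j=\lceil\mu/j^2\rceil+1$ for $1\le j\le\mu$. Then $\sum_jw_j\le4\mu$. For each end edge, draw independent variables $X_1,\dots,X_\mu$ with
$$P(X_j=x)=\frac2{w_j}\sin^2\frac{\pi x}{w_j},\qquad x=1,\dots,w_j-1.$$
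This is a discrete form of the classical squared-cosine prior [2]. By the product formula for sines, the affinity between the laws of $X_j$ and $X_j+1$ is
$$\frac2{w_j}\sum_{x=0}^{w_j-1}\sin\frac{\pi x}{w_j}\sin\frac{\pi(x+1)}{w_j}=\cos\frac\pi{w_j}\ge1-\frac{5j^4}{\mu^2}. \tag{C.4}$$

Let $e$ be the last edge of a staircase, with time $t$. Choose $\gamma\in(0,\delta)$ so that all other edges on its pair occur before $t-\gamma$. For each $j\le\mu$, build a *mask* with two new vertices $z,z'$ and with all its times in $(t+\delta-\gamma,t+\delta)$:

1. Complete $e$ to a copy of $H$ with third vertex $z$ and with $e$ in role 1. Put one edge $f_1$ in role 2. Put a *block* of $hw_j$ parallel edges, at fixed times, in role 3.
2. Complete the directed pair of the block to a copy of $H$ with third vertex $z'$ and with the block in role 1. Put single edges $f_2$ and $f_3$ in roles 2 and 3.
3. Place $f_3$ last. Place both $f_1$ and $f_2$ in the gap of the block that is followed by exactly $hX_j$ block edges.

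Call $f_1,f_2,f_3$ the *markers* of the mask.

The mask creates exactly two triangles in the underlying simple graph. In the first, $e$ is the only edge on its pair that lies within $\delta$ of the mask. Since $e$ comes first, (F1) shows that the instances are the sets $\{e,f_1,g\}$ with $g$ a block edge after $f_1$. In the second, $f_3$ comes last, so the instances are the sets $\{g,f_2,f_3\}$ with $g$ a block edge before $f_2$.

Consequently:

- every block edge has local count $1$, whatever the value of $X_j$;
- the records of the markers depend only on $X_j$;
- $\eta(e)$ increases by $hX_j$, and the motif count increases by the constant $hw_j$.

For the first edge of a staircase, use the same construction with time reversed and roles 1 and 3 exchanged.

The masks of one end edge add at most $4\mu h\le4GF$ instances. So (C.3) still holds, and the completed streams satisfy
$$\max_e\eta(e)\le6WF,\qquad C\le13KGWF. \tag{C.5}$$

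### C.5 The affinity

Under either stream $T_\theta$, the data split into independent components. There is one for each switch, one for each end edge together with its markers, and one for all remaining edges. The last component has the same law for $\theta=0$ and $\theta=1$.

*Switches.* If $k$ edges of a switch are observed, the likelihood ratio of off to on is $\ell=(G-k)/(G(1-p))$. When the switch is on, $E\ell=1$ and $E\ell^2\le1+2p/G$. Hölder's inequality shows that the affinity satisfies
$$E\sqrt\ell\ge(E\ell^2)^{-1/2}\ge e^{-p/G}.$$

*End edges.* The local count of an end edge $e$ is a constant plus $h(\theta+\sum_jX_j)$. Reveal the sampling indicators of $e$ and its markers; their law does not depend on $\theta$. If $e$ is not sampled, the two conditional laws agree.

Suppose that $e$ is sampled and that mask $j$ is the first with no sampled marker. The observed records are then a fixed function of $(X_i)_{i\ne j}$ and $X_j+\theta$. So the conditional affinity is at least the value in (C.4).

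Each mask has a sampled marker with probability at most $7/8$, independently of the others. The affinity $\rho$ of this component therefore satisfies
$$1-\rho\le p\Big(\sum_{j\ge1}(7/8)^{j-1}\frac{5j^4}{\mu^2}+(7/8)^\mu\Big)\lesssim\frac p{\mu^2}.$$
Since also $\rho\ge1-p\ge1/2$, we obtain $-\log\rho\lesssim p/\mu^2$.

Multiplying over components, the negative logarithm of the total affinity is
$$\lesssim\frac{pK}G+\frac{pKW}{n^2G^2}\lesssim\frac{pK}G .$$
We may thus apply Lemma C.1 with $\kappa=c_0pK/G\le c_0$, where $c_0$ is an absolute constant.

### C.6 Choice of parameters

For $D\ge pN$, the right side of (3.2) is nonincreasing in $D$, while $R_H$ is nondecreasing. We may therefore replace any $D>pN$ by $\max\{1,pN\}$. Bounded $D$ was handled after (C.1), so assume $624\le D\le pN$. Put $D'=D/13\ge48$.

Let $K_0$ be the largest integer with $K_0\lceil pK_0\rceil\le N/D$. Then $K_0\ge\lfloor1/p\rfloor\ge2$, so $p(K_0+1)>1$. Maximality gives
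$$N/(pD)<2(K_0+1)^2\le K_0^5. \tag{C.6}$$

Write $\Phi(K,n)=\lceil pK\rceil\,nK^{n+1}$, and let $n_0\ge1$ be least with $\Phi(K_0,n_0)>D'$. If $n_0\ge2$, then $K_0^{n_0}\le D'$. In all cases,
$$n_0\le1+\log N/\log K_0. \tag{C.7}$$
We claim that there are integers $2\le K\le K_0$ and $1\le n\le n_0$ with
$$\Phi(K,n)\le D'\le2e^4n\,\Phi(K,n). \tag{C.8}$$

If $K_0\le n_0$, take $K=K_0$ and $n=n_0-1$. Then $\Phi(K,n+1)/\Phi(K,n)\le2K\le4n$, which gives (C.8).

If $K_0>n_0$, take $n=n_0$ and let $K<K_0$ be largest with $\Phi(K,n)\le D'$. For $n\le3$, we have $\Phi(2,n)\le48\le D'$. For $n\ge4$, we have
$$\Phi(\lfloor n/2\rfloor,n)\le\lceil pn\rceil n^n\le\Phi(K_0,n-1)\le D'.$$
In both cases $K\ge\max\{2,n/3\}$. Hence
$$\Phi(K+1,n)/\Phi(K,n)\le2(1+1/K)^{n+1}\le2e^4,$$
which again gives (C.8).

Now set $W=\lfloor D'/F\rfloor$. Since $\Phi(K,n)=GF$, (C.8) gives $G\le W\le2e^4nG$ and $D'/2\le WF\le D'$. By (C.5), the local counts are at most $D$, and the motif counts are at most $N_0=KGD\le N$. By (C.3), $\Delta\ge KD/(52n)$. Lemma C.1 yields
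$$R_H\gtrsim\frac{KD}n\min\Big\{\frac N{KGD},\sqrt{\frac N{pK^2D}}\Big\}=\frac1n\min\Big\{\frac NG,\sqrt{\frac{ND}p}\Big\}.$$

If $G=1$, the last minimum is $\psi$. If $G\ge2$, then $G\le2pK$, so $G^2\le2pKG\le2pN/D$ and $N/G\ge\sqrt{ND/(2p)}$. In both cases $R_H\gtrsim\psi/n$. Finally, (C.6) and (C.7) give
$$\frac1n\gtrsim\min\Big\{1,\frac{\log(N/(pD))}{\log N}\Big\}.\qquad\square$$

## Appendix D. Proof of Corollary 3.4

Sufficiency follows from Theorem 3.2 and Markov's inequality.

Conversely, suppose that uniformly consistent estimators exist. Given a stream with $C\le N$, append $\lceil N\rceil$ disjoint instances on new vertices and simulate their sampled records. Their times can be drawn from a continuous distribution to avoid ties. Apply the estimator, subtract $\lceil N\rceil$, and truncate to $[0,N]$.

The resulting mean absolute error is $o(N)$, uniformly over the stream. Theorem 3.3 with $D=N$ then forces $\log(1/p_N)=o(\log N)$. $\square$

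## Appendix E. Proof of Theorem 3.5

The upper bounds are (2.1). For the lower bounds, rescale time so that $\delta=1$. Edges placed "near" a time have distinct timestamps in a sufficiently small neighborhood of it.

**Part 1.** Let $d=\lfloor\min\{D,N/2\}\rfloor$. Both streams contain edges $u\to w_i$ near time $1$ and $w_i\to v$ near time $3/2$, for $1\le i\le d$. Add time-ordered paths whose other vertices are new:

- to $T_0$, a path of $l-2$ edges ending at $u$, near time $3/4$;
- to $T_1$, a path of $l-1$ edges ending at $u$, near time $1/4$, and a path of $l-1$ edges starting at $v$, near time $9/4$.

In $T_0$, the instances consist of the added path followed by $u\to w_i\to v$. In $T_1$, they consist of the first path followed by $u\to w_i$, or of $w_i\to v$ followed by the second path.

The counts are $d$ and $2d$. All local counts are at most $d$, and every common edge has local count $1$ in both streams. Apply Lemma C.1 and (C.1) with $\Delta=d$, $N_0=2d$ and $k=2l$. This gives $R_H\gtrsim\min\{N,\sqrt{Nd/p}\}\gtrsim\psi$.

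**Part 2.** The case $D<2$ was handled after (C.1). Otherwise, let $n\ge0$ be largest with $2^{n+1}\le D$ and $(n+1)2^{n+1}\le N$. Put $\Delta=2^{n+1}$.

Take copies $H_0,\dots,H_{2n}$ of $H$, identifying the last directed pair of each with the first directed pair of the next. Put a block $Q_j$ of parallel edges on the first pair of $H_j$, and a block $Q_{2n+1}$ on the last pair of $H_{2n}$. Their sizes are
$$|Q_{2i}|=2^i,\qquad|Q_{2i+1}|=2^{n-i}\qquad(0\le i\le n).$$
Let $M_j$ consist of edges $2,\dots,l-1$ of $H_j$, in order. When $j$ is even, replace edge 2 by two consecutive parallel edges.

With $\epsilon=1/(20(n+1))$, place $Q_j$ near $j(1-\epsilon)$ and $M_j$ near $\frac12+j(1+\epsilon)$. The resulting time order is $Q_0,M_0,Q_1,M_1,\dots$. Both streams contain all the blocks. Stream $T_1$ contains $M_j$ for even $j$, and $T_0$ contains $M_j$ for odd $j$.

The positions of $M_{j-1}$ and $M_j$ are more than $1$ apart. So every instance lies in some set $Q_j\cup M_j\cup Q_{j+1}$, whose span is less than $1$. This set consists of $l$ consecutive runs of parallel edges if $M_j$ is present, and of two runs otherwise.

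By the hypothesis on $H$, an instance uses at most one edge from each run. The set therefore contains exactly $\Delta$ instances when $M_j$ is present, and none otherwise.

Thus the motif counts are $n\Delta$ and $(n+1)\Delta$, and all local counts are at most $\Delta\le D$. For $1\le j\le2n$, the edges of $Q_j$ have local count $\Delta/|Q_j|$ in both streams. The two outer blocks are single edges. Hence (C.1) holds with $k=2l(n+1)$, and $\kappa$ is bounded because $p(n+1)\le1/\log2$. Lemma C.1, with $N_0=(n+1)\Delta$, gives
$$R_H\gtrsim\frac1{n+1}\min\big\{N,\sqrt{N\Delta/p}\big\}.$$

By the maximality of $n$, either $\Delta>D/2$ or $N<4(n+1)\Delta\lesssim\Delta/p$. In both cases the minimum is $\gtrsim\psi$. Since $n+1\lesssim\log(2D)$, the proof is complete. $\square$
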